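# Testing Simple Games from a Formula for Their Minimal Winning Coalitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simple game is determined by its minimal winning coalitions. Freixas, Molinero, Olsen and Serna showed that weightedness can be tested in polynomial time from a list of these coalitions, and they also introduced the form in which a Boolean formula replaces the list. We study how far the known tests extend to this form. For games with $n$ players, being weighted, homogeneous or majority can be decided in polynomial time with $2\log_2 n+3$ queries to an NP oracle. For no $\varepsilon>0$ can it be decided with $(1-\varepsilon)\log_2 n$ queries, unless co-NP $\subseteq$ NP/poly. In contrast, these three problems are in co-NP when the formula describes all winning coalitions. We also show that properness is co-NP-complete, that strongness is $\Pi_2^p$-complete, and that decisiveness is at least as hard as deciding statements of the form $\forall x\,\exists!y\,\varphi(x,y)$. Finally, we prove two unconditional limits on methods that use a formula only by evaluating it. No such $\Sigma_2^p$ algorithm tests decisiveness, and no such many-one reduction maps satisfiability to the weighted, homogeneous, majority or decisive problem.

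## 1 Introduction

A simple game records which groups of voters can pass a proposal. One usually wants to know whether the rule can be expressed by weights and a quota, whether two opposing groups can both win, and whether they can both lose. The cost of answering these questions depends on how the rule is written down.

Freixas, Molinero, Olsen and Serna [8] studied this dependence for explicit lists of coalitions. Given the list of minimal winning coalitions, they showed that properness is polynomial, that strongness is co-NP-complete and, using the algorithm of Peled and Simeone [15], that weightedness is polynomial. Polyméris and Riquelme [16] obtained polynomial tests for homogeneous and majority games. They also observed that decisiveness is quasi-polynomial by the duality test of Fredman and Khachiyan [7]. For recent lower and upper bounds on duality testing, see [12] and [1].

Section 5 of [8] introduces two succinct forms. In the first, a formula recognizes the winning coalitions. All the properties above are then in co-NP; for weightedness this follows from the work of Hegedűs and Megiddo [9]. In the second, a formula recognizes exactly the *minimal* winning coalitions. For these forms, [8] considers only whether a formula describes a game at all. We know of no later classification for the second form, which is the subject of this paper.

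Our first goal is to find the cost of testing weightedness in this form. A coalition now loses when none of its exponentially many subsets satisfies the formula, so the usual certificates of non-weightedness can no longer be checked. We prove that logarithmically many NP queries suffice and that, unless the polynomial hierarchy collapses, logarithmically many are needed. The lower bound rests on games that pass back and forth between being weighted and non-weighted as hidden minimal winning coalitions are revealed.

Our second goal is to compare strongness with decisiveness. For lists, the conjecture of [8] that decisiveness is as hard as strongness fails unless NP has quasi-polynomial algorithms. For formulas we find a similar gap one level higher. Strongness is $\Pi_2^p$-complete. For black-box methods, decisiveness is outside $\Sigma_2^p$, and yet it is not even NP-hard.

Table 1 collects the results. We write $W$ and $W^m$ for the families of winning and minimal winning coalitions.

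| Input → | List of $W^m$ [8,16] | Formula for $W$ | Formula for $W^m$ (this paper) |
|---|---|---|---|
| IsSimple | P | co-NPC | DP-complete |
| IsProper | P | in co-NP | co-NPC |
| IsStrong | co-NPC | in co-NP | $\Pi_2^p$-complete |
| IsDecisive | quasi-polynomial | in co-NP | in $\Pi_2^p$, ∀∃!SAT-hard |
| IsWeighted | P | in co-NP | $\Theta(\log n)$ NP queries |
| IsHomogeneous | P | in co-NP | $\Theta(\log n)$ NP queries |
| IsMajority | P | in co-NP | $\Theta(\log n)$ NP queries |

**Table 1.** Complexity under three representations. The query lower bounds assume co-NP $\not\subseteq$ NP/poly.

The complexity classes are defined in [13]. In particular, DP consists of the intersections of a language in NP with a language in co-NP. If co-NP $\subseteq$ NP/poly, the polynomial hierarchy collapses to its third level [19].

## 2 Recognizing simple games

We write $S+i$ and $S-i$ for $S\cup\{i\}$ and $S\setminus\{i\}$, and we identify a coalition with its incidence vector.

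**Definition 1.** *A* simple game *on a set $N$ of $n$ players is a family $W$ of subsets of $N$ that is closed under supersets, contains $N$ and does not contain $\emptyset$. Members of $W$* win *and the other coalitions* lose.

For any family $H$, we say that $S$ *wins in $H$* if $S$ contains a member of $H$. We call $H$ *valid* if it is a nonempty antichain with $\emptyset\notin H$. The valid families are exactly the families $W^m$ of simple games, and we apply game terminology to them directly. A game is in *succinct minimal winning form* when it is given by a Boolean formula $\Phi$ such that $H=\{S:\Phi(S)=1\}$ equals $W^m$.

Name: IsSimple
Input: A Boolean formula $\Phi$.
Question: Is the family described by $\Phi$ valid?

**Theorem 1.** *The* IsSimple *problem is* DP-*complete.*

*Proof.* Nonemptiness is an NP condition, and the other two conditions are in co-NP. For hardness, let $\alpha$ and $\beta$ be formulas on $m\ge1$ variables. Deciding whether $\alpha$ is satisfiable and $\beta$ is not is DP-complete [13]. Take a set $V$ of $2m$ players, one for each literal, and a further player $o$. Let $V_z\subset V$ consist of the $m$ literals true under $z$. The family
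$$\{V_z:\alpha(z)\vee\beta(z)\}\cup\{V_z+o:\beta(z)\}$$
has a polynomial-size formula, and it is valid exactly when $\alpha$ is satisfiable and $\beta$ is not. □

Theorem 11 of [8] states co-NP-completeness for this problem. Its proof tests only the antichain condition, and the requirement $N\in W$ accounts for the difference.

Our remaining constructions use committees that can be identified from any $m$ of their $2m+1$ members. These are Reed–Solomon codewords. Let $p=2m+1$ be prime, and take the grid $Q=\mathbb F_p\times\mathbb F_p$ as a set of players. For $y\in\{0,1\}^m$, let $f_y$ be the polynomial of degree less than $m$ with $f_y(i)=y_i$ for $0\le i<m$. Put
$$T_y=\{(s,f_y(s)):s\in\mathbb F_p\},\qquad \mathrm{Maj}_y=\{Z\subseteq T_y:|Z|=m+1\}.$$
Thus $\mathrm{Maj}_y$ is simple majority rule in the committee $T_y$. Two different committees share at most $m-1$ players.

**Lemma 1.** *In time polynomial in $m$ one can construct formulas that, given $Z\subseteq Q$, decide whether $|Z|\ge m$ and $Z\subseteq T_y$ for some $y$, and in that case return the bits of $y$.*

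*Proof.* For $0\le i<m$ compute
$$y_i=\sum_{(s,t)\in Z}t\prod_{(s',t')\in Z,\ s'\ne s}\frac{i-s'}{s-s'}.$$
Then check that $y\in\{0,1\}^m$, that $|Z|\ge m$ and that $Z\subseteq T_y$. This is correct by Lagrange interpolation. For the last check, note that $f_y(s)$ is a fixed linear form in $y$.

The computation has a constant number of layers of sums and products, each over polynomially many elements of $\mathbb F_p$. Iterated integer addition has logarithmic depth, and so does any table lookup on $O(\log p)$ bits. A product becomes a sum through a table of discrete logarithms, with a separate test for a zero factor. The total depth is $O(\log p)$, which gives formulas of polynomial size. □

A formula can be padded with variables forced to zero without changing its number of solutions. By Bertrand's postulate, we may therefore always assume that $2m+1$ is prime.

## 3 Problems on simple games

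For each property P we consider the following problem. As in [8], the input is promised to be a game, so our lower bounds do not depend on Theorem 1.

Name: IsP
Input: A simple game in succinct minimal winning form.
Question: Does the game have property P?

### 3.1 Recognizing strong, proper and decisive games

**Definition 2.** *A game is* strong *if at least one of $S$ and $N\setminus S$ wins for every $S$. It is* proper *if at most one of them wins for every $S$, and* decisive *if it is strong and proper.*

Let ∀∃!SAT be the problem of deciding, for a formula $\varphi(x,y)$, whether for every $x$ exactly one $y$ satisfies $\varphi$. A single construction handles the three properties.

**Theorem 2.** *The* IsProper *problem is* co-NP-*complete and the* IsStrong *problem is $\Pi_2^p$-complete. The* IsDecisive *problem is in $\Pi_2^p$, and* ∀∃!SAT *reduces to it in polynomial time.*

*Proof.* A game is proper iff no two members of $H$ are disjoint. It is strong iff for every $S$ some member of $H$ lies in $S$ or in $N\setminus S$. This gives the upper bounds.

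Let $\varphi(x,y)$ be given, with $x,y\in\{0,1\}^m$. The players are $Q$ and a set $C=\{1,\dots,2m+2\}$. For $A\subset C$ with $|A|=m+1$, define $x(A)\in\{0,1\}^m$ by letting $x(A)_i=1$ iff exactly one of $i$ and $2m+2$ belongs to $A$. Then $x(A)=x(C\setminus A)$. Every $x$ occurs: take the support of $x$ and complete it with players from $\{m+1,\dots,2m+1\}$. Define
$$H_\varphi=\{A\subset C:|A|=m+2\}\ \cup\ \{A\cup Z: A\subset C,\ |A|=m+1,\ Z\in\mathrm{Maj}_y,\ \varphi(x(A),y)=1\}.\tag{1}$$
This family is valid, and Lemma 1 gives a formula for it.

If $|S\cap C|\ne m+1$, exactly one of $S$ and $N\setminus S$ wins. Otherwise put $x=x(S\cap C)$. Each of the two coalitions then wins iff it holds a majority in some $T_y$ with $\varphi(x,y)=1$. There are three cases.

- If there is no such $y$, both coalitions lose.
- If there is exactly one, exactly one coalition wins.
- If there are two, say $y$ and $y'$, at least one coalition wins. Both win when $S\cap Q=T_y$, since $|T_{y'}\setminus T_y|\ge m+2$.

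Hence $H_\varphi$ is strong iff every $x$ has at least one solution $y$, proper iff every $x$ has at most one, and decisive iff every $x$ has exactly one. The first condition is $\Pi_2^p$-complete. The second is co-NP-hard already when $\varphi$ does not depend on $y$. □

### 3.2 Recognizing weighted, homogeneous and majority games

**Definition 3.** *A game is* weighted *if there are a quota $q$ and weights $w_i\ge0$ such that $S$ wins iff $w(S)=\sum_{i\in S}w_i\ge q$. It is* homogeneous *if some such realization has $w(E)=q$ for all $E\in W^m$. It is a* majority *game if it is weighted and decisive.*

Write $i\succeq j$ if $R+i$ wins whenever $R+j$ wins, for all $R\subseteq N\setminus\{i,j\}$. In a weighted game this relation is a total preorder, and we denote its strict part by $\succ$. We first recover it from NP statements. For $i\ne j$ define:

- $A(i,j)$: some $E\in H$ has $i\in E$, $j\notin E$ and $E-i+j\notin H$.
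- $B(i,j)$: some $E,E'\in H$ have $j\in E$, $i\notin E$ and $E'\subsetneq E-j+i$.

**Lemma 2.** *In a weighted game, $i\succ j$ iff either $B(i,j)$ holds, or $A(i,j)$ holds and $A(j,i)$ fails.*

*Proof.* We use two observations.

(a) *$B(i,j)$ implies $i\succ j$ and $A(i,j)$.* Since $E-j$ loses, we have $i\in E'$. Then $E'-i+j$ is a proper subset of $E$, so it loses, while $E'$ wins.

(b) *If $i\succeq j$ and $A(j,i)$ holds, then $B(i,j)$ holds.* For a witness $E$ of $A(j,i)$, the coalition $E-j+i$ wins and is not minimal.

Suppose that $i\succ j$. If $A(j,i)$ holds, (b) gives $B(i,j)$. If it fails, then $A(i,j)$ holds, because otherwise exchanging $i$ and $j$ would preserve $H$.

Conversely, $B(i,j)$ gives $i\succ j$ by (a). If $A(i,j)$ holds and $j\succeq i$, then (b) and (a) give $A(j,i)$. So $A(i,j)$ without $A(j,i)$ also forces $i\succ j$. □

The next fact is standard in the study of regular functions; see [15].

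**Lemma 3.** *If $1\succeq2\succeq\dots\succeq n$, then $S$ wins iff $S\cap\{1,\dots,r\}\in H$ for some $r$.*

*Proof.* Let $S$ win, and take the least $r$ for which $E=S\cap\{1,\dots,r\}$ wins. Then $r\in E$ and $E-r$ loses. For any other $i\in E$ we have $i\succeq r$, so $E-i$ loses too. Hence $E\in H$. The converse is immediate. □

**Theorem 3.** *Each of* IsWeighted, IsHomogeneous *and* IsMajority *can be solved in polynomial time with at most $2\log_2 n+3$ queries to an* NP *oracle.*

*Proof.* Number the players $i$ by non-increasing count of the $j$ that satisfy the condition of Lemma 2, breaking ties by name. Put $g(S)=1$ iff some initial segment of $S$ in this order belongs to $H$, and consider the system
$$w\ge0,\qquad w(S)\ge q\ \text{ if }g(S)=1,\qquad w(S)\le q-1\ \text{ if }g(S)=0.\tag{2}$$
If the game is weighted, then $g$ is its indicator function by Lemmas 2 and 3, and (2) is feasible after scaling. Conversely, if (2) is feasible, then $g$ is monotone. Since $g$ accepts all of $H$ and accepts only winning coalitions, it is again the indicator function, and the game is weighted.

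The game is homogeneous iff (2) is feasible together with the equations $w(E)=q$ for $E\in H$. It is a majority game iff (2) is feasible and $g(S)\ne g(N\setminus S)$ for all $S$. By Helly's theorem, an infeasible system in these $n+1$ unknowns has an infeasible subsystem of at most $n+2$ constraints. Thus, once the order is known, every negative answer has a certificate that can be checked in polynomial time.

To supply the order we use the census technique [10]. There are $2n(n-1)$ statements $A(i,j)$ and $B(i,j)$. Binary search finds the number $\nu$ of true ones with at most $2\log_2n+2$ queries. The last query asks for witnesses to $\nu$ distinct statements, together with a negative certificate for the order that they define. Any $\nu$ witnessed statements are precisely the true ones, so this query decides the problem. □

We now build the games for the lower bound. Let $\varphi_1,\psi_1,\dots,\varphi_k,\psi_k$ be formulas on $m$ variables. We say that this sequence has *height* $t$, where $1\le t\le2k-1$, if its first $t$ formulas have exactly one solution each and the others have none.

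**Lemma 4.** *A sequence of height $t$ can be transformed in polynomial time, without knowing $t$, into a game in succinct minimal winning form with $O(km^2)$ players. The game is homogeneous if $t$ is odd and is not weighted if $t$ is even.*

*Proof.* Let $H_{k+1}$ consist of one singleton. For $j=k,\dots,1$, introduce new players $a,a',o$ and new copies of the grid $Q$ and of the literal set $V$ from Theorem 1. Define
$$K_j=\{\{o\}\}\cup\{V_z\cup U:\psi_j(z)=1,\ U\in H_{j+1}\}.$$
Let $H_j$ consist of the coalitions
$$\{a,a'\},\qquad Q\cup U,\qquad Z+c,\qquad (Q\setminus Z)\cup U+c,$$
where $U\in K_j$, $c\in\{a,a'\}$, and $Z\in\mathrm{Maj}_y$ for a solution $y$ of $\varphi_j$. The output is $H_1$.

Lemma 1, applied to the grid part of a coalition or to its complement, gives a formula for $H_j$ with one occurrence of the formula for $K_j$. The latter has one occurrence of the formula for $H_{j+1}$. The total size is therefore polynomial.

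By induction all these families are valid. Two coalitions of the same type have grid parts of equal size, so they are incomparable because $K_j$ is an antichain. For different types, the only containment that needs a comment is $Z+c\subseteq(Q\setminus Z')\cup U+c$. It fails because $y$ is unique and $Q\setminus Z'$ has only $m$ members in $T_y$.

*Even height.* Let $t=2j-2$. Then $\varphi_j$ is unsatisfiable, and $H_j$ has only the first two types of coalition. Take $u\in Q$. The coalitions $\{a,a'\}$ and $Q+o$ win, while $\{a,u\}$ and $(Q-u)+o+a'$ lose. The two pairs have equal total weight under any weights, so $H_j$ is not weighted.

For $i<j$, let $z$ be the solution of $\psi_i$. Among the players introduced at level $i$, fix those in $Q\cup V_z$ as present and the others as absent. This restricts $H_i$ to $H_{i+1}$. Restrictions of weighted games are weighted, so $H_1$ is not weighted.

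*Odd height.* Let $t=2j-1$. Then $K_j=\{\{o\}\}$ is homogeneous. It suffices to prove the following two steps.

(a) *If $\psi_i$ has a unique solution $z$ and $H_{i+1}$ is homogeneous, so is $K_i$.* Take a homogeneous realization of $H_{i+1}$ with quota $q$ and total weight $\tau$. Give weight $\tau+1$ to each member of $V_z$ and weight $0$ to the other literals. Let the new quota and the weight of $o$ both be $m(\tau+1)+q$. A coalition without $o$ reaches this quota iff it contains $V_z$ and wins in $H_{i+1}$. Every member of $K_i$ meets the quota exactly.

(b) *If $\varphi_i$ has a unique solution $y$ and $K_i$ is homogeneous, so is $H_i$.* Let $D=Q\setminus T_y$. Scale a homogeneous realization of $K_i$ so that its quota $\eta$ is less than $1$ and its total weight is less than $\delta=(1-\eta)/|D|$. Give weight $\delta$ to each member of $D$. Call the members of $D$ and the players of $K_i$ *light*. Their total weight is less than $2$. A set of light players has weight at least $1$ iff it contains $D$ and wins in $K_i$. The minimal such sets are the sets $D\cup U$ with $U\in K_i$, and they have weight exactly $1$.

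Give weight $1$ to each member of $T_y$ and weight $m+1$ to $a$ and $a'$, and take the quota $2m+2$. As these numbers are integers, the light players jointly act as one further vote of weight $1$. There are thus $2m+2$ unit votes. A minimal winning coalition consists of $a$ and $a'$, or of all the unit votes, or of one of $a,a'$ and $m+1$ unit votes. These are exactly the members of $H_i$, and each has weight $2m+2$. □

For majority games we let one committee refer a single split of its votes to the next committee.

**Lemma 5.** *A sequence of height $t$ can be transformed in polynomial time, without knowing $t$, into a game in succinct minimal winning form with $O(km^2)$ players. The game is a majority game if $t$ is odd and is not decisive if $t$ is even.*

*Proof.* For $y,z\in\{0,1\}^m$, let $E_{y,z}$ consist of the $m+1$ points of $T_y$ whose first coordinate lies in
$$\{2i+z_i:0\le i<m\}\cup\{2m\}.$$
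Let $\bar E_{y,z}=T_y\setminus E_{y,z}$. From either set we can read $z$ off the first coordinates and recover $y$ by Lemma 1.

Let $G_{k+1}$ consist of one singleton. For $j=k,\dots,1$, take a new copy of $Q$. Let $G_j$ contain, for each solution $y$ of $\varphi_j$:

- the members of $\mathrm{Maj}_y$, except the sets $E_{y,z}$ with $\psi_j(z)=1$;
- the sets $E_{y,z}\cup U$ and $\bar E_{y,z}\cup U$, for $\psi_j(z)=1$ and $U\in G_{j+1}$.

The output is $G_1$. The formula for $G_j$ needs one occurrence of the formula for $G_{j+1}$, so the size is polynomial. By induction each $G_j$ is an antichain without $\emptyset$. Since $t\ge1$, the family $G_1$ is nonempty and hence valid.

Suppose that $\varphi_i$ and $\psi_i$ have unique solutions $y$ and $z$. Write $E=E_{y,z}$, $\bar E=\bar E_{y,z}$ and $X=S\cap T_y$. If $X\in\{E,\bar E\}$, then $S$ wins in $G_i$ iff it wins in $G_{i+1}$. Otherwise $S$ wins in $G_i$ iff $|X|\ge m+1$.

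*Even height.* If $t=2j-2$, then $G_j=\emptyset$, so it has two complementary losing coalitions. Such a pair for $G_{i+1}$ extends to a pair for $G_i$: add $E$ to one side and the rest of the grid to the other. Hence $G_1$ is not strong.

*Odd height.* If $t=2j-1$, then $G_j=\mathrm{Maj}_y$ is a majority game. Suppose that $G_{i+1}$ is a majority game, where $i<j$. In any realization of it, complementary coalitions have different weights and the heavier one wins. Fix a realization, and let $\Lambda$ exceed its total weight. Give weight $m\Lambda$ to each member of $E$, weight $(m+1)\Lambda$ to each member of $\bar E$, and weight $0$ to the rest of the grid.

Both $E$ and $\bar E$ weigh $m(m+1)\Lambda$. Every $X\subseteq T_y$ with $|X|\ge m+1$ and $X\ne E$ weighs at least $\Lambda$ more than this. So in $G_i$ complementary coalitions again have different weights, and the heavier one wins. With half the total weight as quota, $G_i$ is a majority game. □

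### 3.3 A lower bound on the number of queries

Kadin [11] showed that the bounded-query hierarchy over NP is infinite unless the polynomial hierarchy collapses. Related consequences for unique satisfiability appear in [5]. Our sequences carry a promise of uniqueness that a nondeterministic machine cannot check. To handle it, we combine the mind-change technique [2] with a minimax and sampling argument.

We use the following theorem of Valiant and Vazirani [18]. There is a randomized polynomial-time map that sends every unsatisfiable formula to an unsatisfiable one, and sends a satisfiable formula of length $s$ to a formula with exactly one solution with probability $\Omega(1/s)$.

**Theorem 4.** *Let $0<\varepsilon<1$. If one of* IsWeighted, IsHomogeneous, IsMajority *and* IsDecisive *can be solved in polynomial time with at most $(1-\varepsilon)\log_2n$ queries to an* NP *oracle for all large $n$, then* co-NP $\subseteq$ NP/poly.

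*Proof.* Let $\mathcal F_0$ and $\mathcal F_1$ be the sets of formulas of length at most $\ell$ with no solution and with exactly one solution, respectively. Pad them to $m$ variables, where $\ell\le m<2\ell$ and $2m+1$ is prime. Put $k=\ell^c$ with $c=\lceil2/\varepsilon\rceil$.

Compose the assumed algorithm with Lemma 4 or Lemma 5. The resulting algorithm accepts a sequence of height $t$ iff $t$ is odd. The number $n=O(k\ell^2)$ of players depends only on $\ell$. We may assume that the algorithm is clocked and makes exactly $d=\lfloor(1-\varepsilon)\log_2n\rfloor$ queries, whatever the answers. Put $D=2^{d+1}$. Since $(c+2)(1-\varepsilon)<c$, we have $D<k$ for large $\ell$.

*a) A numerical value.* For an input sequence $I$, call a string $b\in\{0,1\}^d$ of answers *supported* if all its positive answers are correct. Let $v(I)$ be the maximum of $2b+\mathrm{out}(b)$ over the supported strings. Here $b$ is read in binary with the first answer most significant, and $\mathrm{out}(b)\in\{0,1\}$ is the resulting output. The string of true answers is the largest supported string. Hence $0\le v(I)<D$, and $v(I)$ has the parity of the height of $I$. Moreover, "$v(I)\ge\theta$" is an NP predicate.

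A *test* is specified by a threshold $\theta$, a position in the sequence, and formulas from $\mathcal F_0\cup\mathcal F_1$ for all other positions. It accepts a formula $\alpha$ if inserting $\alpha$ at that position gives $v\ge\theta$.

*b) Separating two distributions.* Put $\delta=1/(4D)$. We claim that for any distributions $\mu_0$ on $\mathcal F_0$ and $\mu_1$ on $\mathcal F_1$, some test accepts under $\mu_0$ with probability at least $\delta$ greater than under $\mu_1$.

Form a random sequence $I_t$ by drawing the first $t$ formulas from $\mu_1$ and the others from $\mu_0$, all independently. For $1\le t\le 2k-2$ and $1\le\theta<D$, let
$$\Delta_{t,\theta}=\Pr[v(I_{t+1})\ge\theta]-\Pr[v(I_t)\ge\theta].$$
The sequences $I_t$ and $I_{t+1}$ differ in distribution only at position $t+1$. If the claim fails, averaging over the other positions gives $\Delta_{t,\theta}\ge-\delta$.

Now $\Pr[v\text{ is odd}]=\sum_{\theta\ge1}(-1)^{\theta+1}\Pr[v\ge\theta]$, and this probability changes by $1$ between $I_t$ and $I_{t+1}$. So $\sum_\theta|\Delta_{t,\theta}|\ge1$, and
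$$\mathbb E\,v(I_{t+1})-\mathbb E\,v(I_t)=\sum_\theta\Delta_{t,\theta}\ \ge\ \sum_\theta|\Delta_{t,\theta}|-2D\delta\ \ge\ \tfrac12 .$$
Summing over $t$ gives $k-1\le D-1$, a contradiction. This proves the claim.

*c) Separating the two sets.* Consider the finite zero-sum game in which one player picks a test $\tau$ and the other picks a pair $(\alpha_0,\alpha_1)\in\mathcal F_0\times\mathcal F_1$. The payoff is $\tau(\alpha_0)-\tau(\alpha_1)$. Its expectation depends only on the marginals of the second player's strategy. By (b) and the minimax theorem, there is a distribution on tests under which every member of $\mathcal F_0$ is accepted with probability at least $\delta$ greater than every member of $\mathcal F_1$.

By Hoeffding's inequality, some list of $O(\ell/\delta^2)$ tests approximates all these $2^{O(\ell)}$ probabilities within $\delta/3$. So there is a number $h$ such that "at least $h$ tests in the list accept" holds on $\mathcal F_0$ and fails on $\mathcal F_1$. This is an NP predicate with polynomial advice.

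*d) Removing the promise.* By a union bound, there are polynomially many random strings for the Valiant–Vazirani map such that every satisfiable formula of length $s$ has a uniquely satisfiable image under at least one of them. Add these strings to the advice, and let $\ell$ bound the lengths of the images. A formula of length $s$ is unsatisfiable iff the predicate of (c) accepts all its images. Hence co-NP $\subseteq$ NP/poly. □

**Corollary 1.** *Unless the polynomial hierarchy collapses, none of these four problems is in* NP, co-NP *or any other level of the Boolean hierarchy.*

*Proof.* Every problem in the Boolean hierarchy can be solved with a constant number of NP queries. □

## 4 Black-box methods

In this section we view a family $H$ as a table of $2^n$ bits. An algorithm is *black-box* if it accesses this table only by reading entries, runs in time polynomial in $n$, and is correct for every valid table. A black-box $\Sigma_2^p$ algorithm gives a disjunction of $2^{\mathrm{poly}(n)}$ CNFs of width $\mathrm{poly}(n)$ in the entries. There is one CNF for each existential guess, with a clause for each rejecting path.

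The next theorem shows that decisiveness has no such algorithm. Its proof applies the random-order method of Paturi, Pudlák and Zane [14] to the games (1).

**Theorem 5.** *Let $2m+1$ be prime, $n=(2m+1)^2+2m+2$, $M=2^m$ and $1\le r\le M$. Suppose that a disjunction of $s$ CNFs of width at most $r$ accepts the table of every decisive game on $n$ players and rejects the table of every proper game that is not decisive. Then $s\ge(M/r)^{M/r}$.*

*Proof.* Regard $\varphi$ as an arbitrary $M\times M$ Boolean matrix with rows $x$ and columns $y$. Each entry of the table of $H_\varphi$ is a constant or a single entry of $\varphi$. After this substitution, the disjunction accepts the graph of each of the $M^M$ functions $f$ from rows to columns. It rejects each such graph with one row set to zero.

Fix one CNF, and generate a random function as follows. Process the rows in uniformly random order. Call the current row $x$ *restricted* if some clause involves only row $x$ and earlier rows, involves row $x$, and is false under the earlier choices when row $x$ is zero. In that case take the first such clause, and choose the value at $x$ uniformly among the columns of its variables in row $x$. Otherwise choose uniformly among all $M$ columns.

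Let $f$ be accepted by this CNF, and suppose that the choices so far agree with $f$. At a restricted row, the selected clause is true on the graph of $f$, so it contains the variable $(x,f(x))$. The value $f(x)$ is then chosen with probability at least $1/r$.

For each $x$, some clause is false on the graph of $f$ with row $x$ erased. This clause involves row $x$ and at most $r$ rows in all. With probability at least $1/r$, row $x$ comes last among them, and then it is restricted. The expected number of restricted rows along $f$ is therefore at least $M/r$. By Jensen's inequality, $f$ is generated with probability at least $M^{-M}(M/r)^{M/r}$.

These probabilities sum to at most $1$. So each CNF accepts at most a fraction $(M/r)^{-M/r}$ of the functions, and the bound follows. □

One might hope to improve Theorem 2 to $\Pi_2^p$-hardness of IsDecisive, or Theorem 4 to ordinary NP-hardness. Black-box many-one reductions can do neither. Such a reduction from satisfiability is given access to a solution set $Y\subseteq\{1,\dots,M\}$, where $M=2^m$. It defines a family $H(Y)$ on $n$ players, each entry of which is computed by a decision tree of depth $d$ that asks membership questions about $Y$. Both $n$ and $d$ are polynomial in $m$, and $H(Y)$ must have the tested property iff $Y\ne\emptyset$.

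Blass and Gurevich [3] proved a barrier of this kind for unique satisfiability. Part (b) below uses the idea of conflicting certificates from Blum and Impagliazzo [4].

**Theorem 6.** *Let every entry of $H(Y)$ be computed by a decision tree of depth at most $d$, and let $M>(4d+1)(n+1)^2$.*

(a) *If $H(Y)$ is valid and weighted for all $Y\ne\emptyset$, then $H(\emptyset)=H(\{y\})$ for some $y$.*

(b) *If $H(Y)$ is valid and decisive whenever $|Y|\in\{1,2\}$, then $H(\emptyset)$ is valid and decisive.*

*Proof.* (a) Suppose not. For each $y$ choose a coalition $S_y$ on which $H(\emptyset)$ and $H(\{y\})$ differ. Let $R_y$ be the set of at most $2d$ positions that its tree reads on these two inputs. Join distinct $y$ and $y'$ if $y'\in R_y$ or $y\in R_{y'}$. This graph has average degree at most $4d$, so it has an independent set $I$ with $|I|\ge M/(4d+1)>(n+1)^2$.

For $Y\subseteq I$ and $y\in I$, the tree of $S_y$ behaves on $Y$ as it does on $Y\cap\{y\}$. The nonempty subsets of $I$ therefore give at least $2^{(n+1)^2}$ different weighted games. But by Chow's theorem [6], a weighted game is determined by $|W|$ and the numbers of winning coalitions that contain each player. So there are at most $(2^n+1)^{n+1}<2^{(n+1)^2}$ weighted games, a contradiction.

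(b) Fix a coalition $S$. For each $y$ choose $E_y\in H(\{y\})$ inside $S$ if $S$ wins in $H(\{y\})$, and inside $N\setminus S$ otherwise. Let $R_y$ be the set of at most $d$ positions that the tree of $E_y$ reads on $\{y\}$.

Suppose that $S$ wins for $y$ and loses for $y'$. Then $E_y$ and $E_{y'}$ are disjoint, so they cannot both belong to the proper game $H(\{y,y'\})$. Hence $y'\in R_y$ or $y\in R_{y'}$. If $S$ wins for $\alpha$ values of $y$ and loses for $\beta$ values, it follows that $\alpha\beta\le d(\alpha+\beta)$. Thus $\min(\alpha,\beta)\le2d$. Let $\gamma(S)$ be the outcome of $S$ for all but at most $2d$ values of $y$.

For any two coalitions, $\gamma$ agrees on both with some $H(\{y\})$. So $\gamma$ is a decisive simple game.

Finally, take any $S$. Since $M>2d(n+1)+d$, there is a $y$ that is not read by the tree of $S$ on $\emptyset$, and for which $\gamma$ agrees with $H(\{y\})$ on $S$ and on all $S-i$ with $i\in S$. Then $S$ is minimal winning in $\gamma$ iff $S\in H(\{y\})$, which holds iff $S\in H(\emptyset)$. So $H(\emptyset)$ is the family of minimal winning coalitions of $\gamma$. □

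**Corollary 2.** *There is no black-box many-one reduction from satisfiability to* IsWeighted, IsHomogeneous, IsMajority *or* IsDecisive.

*Proof.* For large $m$ the hypothesis on $M$ holds. By Theorem 6, $H(\emptyset)$ would then have the tested property. Part (a) covers the first three problems and part (b) the last. □

## 5 Conclusions

The polynomial tests for weighted, homogeneous and majority games on lists do not extend to the succinct minimal winning form, even as co-NP tests, unless the polynomial hierarchy collapses. Under the same assumption, the number of NP queries that they need is determined up to a factor of two. The whole excess over co-NP comes from finding the order of the players: when that order is supplied, the proof of Theorem 3 gives a co-NP test.

If a formula describes the maximal losing coalitions, negating its variables describes the minimal winning coalitions of the dual game. Duality exchanges strong and proper games and preserves weighted, decisive and majority games [17]. All our results except those on homogeneity therefore transfer to the succinct maximal losing form, with IsStrong and IsProper exchanged.

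Three questions remain open: the exact coefficient of $\log_2 n$ between Theorems 3 and 4, whether IsDecisive reduces to ∀∃!SAT, and the complexity of IsHomogeneous in succinct maximal losing form.
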